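\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
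\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\U}{\mathbf{U}}

\title{Smoothed Learning of Low-Dimensional Concepts\\ in Time Almost Linear in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the smoothed agnostic model of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos, a learner is compared with $\opt_\sigma$, the error of the best concept whose input is perturbed by Gaussian noise of magnitude $\sigma$. For concepts on $\R^d$ that depend on $k$ directions and for sub-Gaussian marginals, the known algorithms have an exponent of $d$ that grows with $1/\eps$, where $\eps$ is the additive error.

We show that the exponent need only depend on the \emph{relative} error. For all $k$-dimensional concepts and all sub-Gaussian marginals, we obtain error $(1+c)\opt_\sigma+\eps$ in time $d^{O((k+\log(1/c))/\sigma^2)}\cdot\eps^{-1.01}$. It follows that all concepts of constant dimension with a constant margin are PAC learnable under sub-Gaussian marginals in time $\poly(d)\cdot\eps^{-1-o(1)}$. The algorithm is not polynomial regression. It learns to split each example into a part with small moments and a part with small norm, and it uses low degree only for the first part.

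The tail assumption is sharp. For every regular tail bound $e^{-o(t^2)}$, no statistical query algorithm achieves error $O(\opt_\sigma)+\eps$ with an exponent of $d$ that is independent of $\eps$.
\end{abstract}

\section{Introduction}

An agnostic learner receives examples from a distribution $D$ on $\R^d\times\{\pm1\}$ and seeks a hypothesis $h$ whose error $\err(h)=\pr_{(\x,y)\sim D}[h(\x)\neq y]$ is close to the best in a concept class. Without further assumptions this is believed to be intractable even for halfspaces \cite{Dan16}. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos \cite{CKKMS} proposed to relax the benchmark, and showed that concentration of the marginal $D_\x$ then suffices.

\paragraph{The Smoothed Learning Model}
In their model the competing concept is evaluated at a randomly perturbed input. The learner's examples are not perturbed.

\begin{definition}[Smoothed Error \cite{CKKMS}]
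For a concept $f$ and $\sigma>0$, let $e_f(\x,y)=\pr_{\z\sim\Gauss}[f(\x+\sigma\z)\neq y]$. The smoothed optimum of a class $\F$ is
\[
\opt_\sigma=\inf_{f\in\F}\ \E_{(\x,y)\sim D}[e_f(\x,y)]\,.
\]
\end{definition}

\paragraph{Low-Dimensional Concepts and the Cost of Accuracy}
Let $\F(k)$ be the class of all concepts $f(\x)=g(\U\x)$, where $\U\in\R^{k\times d}$ has orthonormal rows and $g:\R^k\to\{\pm1\}$ is measurable. Call a random vector $\x$ \emph{sub-Gaussian} if $\pr[|\vv\cdot\x|>t]\le 2e^{-t^2}$ for all unit $\vv$ and all $t\ge0$. Other constants in the tail bound are handled by rescaling $\x$ and $\sigma$.

The main theorem of \cite{CKKMS} gives error $\opt_\sigma+\eps$ under sub-Gaussian marginals in time $d^{\poly(k\Gamma/(\sigma\eps))}$. It applies to the concepts in $\F(k)$ whose translates and dilates have Gaussian surface area at most $\Gamma$. Koehler and Wu \cite{KW} removed the surface area condition and lowered the exponent to $\tilde O(k/\sigma^2)\log(1/\eps)$ (see also the account in \cite{DK}). Diakonikolas and Kane \cite{DK} proved that statistical query (SQ) algorithms need exponent $\Omega((\sigma+\eps)^{-2}+\log(1/\eps))$.

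That lower bound concerns labels that are close to random, where the task is to detect an advantage of about $\eps$. It says nothing about data that some concept fits well. Yet the known guarantees are superpolynomial there too, even if $k$ and $\sigma$ are constants and $\opt_\sigma\le\eps$.
\begin{center}
\emph{Can one come within a constant factor of $\opt_\sigma$, up to an additive $\eps$,\\ in time polynomial in both $d$ and $1/\eps$?}
\end{center}
We show that one can under sub-Gaussian marginals, with a factor arbitrarily close to one. We also show that SQ algorithms cannot under heavier tails.

\subsection{Our Results}

From now on $\opt_\sigma$ refers to the whole class $\F(k)$, and $d\ge2$ and $\sigma\in(0,1]$.

\subsubsection{Main Results: Relative Error under Concentration}

\begin{theorem}[Sub-Gaussian -- Informal, see also Theorem~\ref{thm:main}]\label{thm:intro}
Let $D$ have a sub-Gaussian marginal, let $c,\eps\in(0,1/2]$, and put $m=(k+\ln(1/c))/\sigma^2$. A hypothesis of error at most $(1+c)\opt_\sigma+\eps$ can be found with sample size and runtime
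\[
d^{O(m)}\cdot e^{O(\sqrt{m\ln(1/\eps)})}\cdot\eps^{-1}\ \le\ d^{O(m)}\cdot\eps^{-1.01}\,.
\]
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Concepts & Error & Runtime & Source\\
\hline\hline
$\F(k)$, surface area $\Gamma$ & $\opt_\sigma+\eps$ & $d^{\poly(k\Gamma/(\sigma\eps))}$ & \cite{CKKMS}\\ \hline
$\F(k)$ & $\opt_\sigma+\eps$ & $d^{\tilde O(k/\sigma^2)\log(1/\eps)}$ & \cite{KW}\\ \hline
$\F(k)$ & $(1+c)\opt_\sigma+\eps$ & $d^{O((k+\log(1/c))/\sigma^2)}\,\eps^{-1.01}$ & This work\\ \hline
\end{tabular}
\caption{Smoothed agnostic learning under sub-Gaussian marginals.}
\end{table}

Taking $c=\eps$ recovers the additive guarantee, so Theorem~\ref{thm:intro} implies the first two rows of the table. Its new content is the range $c\gg\eps$. For example, if $\opt_\sigma\le K\eps$ for a given $K\ge2$, then $c=1/(2K)$ yields error $\opt_\sigma+\eps$ with $\log K$ in the exponent in place of $\log(1/\eps)$. The gain is therefore largest when $\opt_\sigma$ is small. By \cite{DK}, the term $\log(1/c)$ cannot be removed for SQ algorithms.

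The closest results with relative error concern the unsmoothed optimum. Daniely \cite{Dan15} obtained $(1+c)\opt+\eps$ for halfspaces under the uniform distribution on the sphere. Diakonikolas, Kane and Ma \cite{DKM} obtained it for low-dimensional classes with sandwiching polynomials under log-concave marginals. Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM} treated marginals that are smooth with respect to a Gaussian. The last two algorithms take time quasi-polynomial in $1/\eps$. These results are incomparable with ours, since the benchmarks differ. They all need a marginal with a density, whereas ours may be discrete, and we ask nothing of the link function $g$.

The additive results of \cite{CKKMS,KW} extend to some heavier tails, and \cite{CKKMS} ask for the weakest assumption on the marginal that permits efficient learning. For an exponent that is independent of $\eps$, the threshold among tail bounds is the sub-Gaussian one.

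\begin{theorem}[Heavier Tails -- Informal, see also Theorem~\ref{thm:sq}]\label{thm:intro-sq}
Fix $\alpha\in[0,1)$ and a small $\eps>0$, and let $d$ be large. Any SQ algorithm that achieves error $O(\opt_\sigma)+\eps$ for $\F(2)$ under all marginals with tails $2e^{-t^{1+\alpha}}$ has complexity
\[
d^{\,\Omega\left(\log^{(1-\alpha)/(1+\alpha)}(1/\eps)/\sigma^2\right)}.
\]
More generally, the exponent is unbounded as $\eps\to0$ for every tail bound $2e^{-V(t)}$ in which $V(t)/t^2$ decreases to zero.
\end{theorem}

\subsubsection{Applications}

\paragraph{Learning with Margin}
Let $\text{margin-opt}_\gamma$ be the infimum over $f\in\F(k)$ of the probability that $f(\x+\vu)\neq y$ for some $\vu$ with $\|\vu\|_2\le\gamma$.

\begin{corollary}[Informal, see also Corollary~\ref{cor:margin}]
Under any sub-Gaussian marginal, error $(1+c)\,\textnormal{margin-opt}_\gamma+\eps$ can be achieved in time $d^{O((k+\log(1/c))^2/\gamma^2)}\cdot\eps^{-1.01}$.
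\end{corollary}

Examples here typically have norm about $\sqrt d$. So algorithms for the unit ball would face a margin of $\gamma/\sqrt d$. The reduction from margin to smoothed learning in \cite{CKKMS} does apply, but it leaves a power of $\log(1/\eps)$ in the exponent even with \cite{KW}.

\paragraph{Selection Bias and Outliers}
The formal theorem also covers a sub-Gaussian distribution conditioned on an arbitrary event of probability $p$. For fixed $m$ the runtime grows by a factor of only $p^{-o(1)}$. In addition, a fraction $\eta$ of the marginal may be arbitrary, which adds $(1+c)\eta/2$ to the error.

\subsection{Technical Overview}

Polynomials of degree independent of $\eps$ are not enough for our purposes. Place mass proportional to $e^{-2i^2}$ on each integer $i$ and label it $(-1)^i$. This distribution is sub-Gaussian and has a constant margin, but a polynomial threshold function with error $\eps$ needs degree $\Omega(\sqrt{\log(1/\eps)})$. We must therefore use high degree without paying for it in the exponent of $d$.

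\paragraph{From Relative Error to Reweighted Distributions}
As in \cite{DKM,DIKM}, we begin with smooth boosting. It reduces our task to achieving \emph{additive} error about $c$ on reweightings of $D$ with density at most $M=O(1/\eps)$. Such a reweighting can have sub-Gaussian parameter $\sqrt{\log M}$, which would put $\log(1/\eps)$ back in the exponent. Those works partition space until the moments in each cell match those of a log-concave reference. We have no such reference, and we take a different route.

\paragraph{Moving the Examples}
The reweighted distribution may lie entirely in the tail of $D_\x$, so deleting outliers does not repair it. Moving its points does. By the majorizing measure theorem, a sub-Gaussian vector lies within distance $O(t)$ of a constant dilate of any symmetric convex set of large Gaussian measure, except with probability $e^{-t^2}$. Reweighting thus increases only this distance, to $\rho=O(\sqrt{\log M})$. We apply this to convex sets given by a semidefinite relaxation of the $q$-th directional moment. The idea of transferring such relaxations from Gaussian to sub-Gaussian vectors by majorizing measures is due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}. Repairing data by transport also appears in robust statistics \cite{ZJS}.

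\paragraph{Low Degree in One Part, a Kernel in the Other}
Suppose that $\x$ is the sum of a vector with sub-Gaussian $q$-th moments and a vector of norm at most $\rho$. As in the Fourier-analytic approach of \cite{KW}, we replace the smoothed concept by a band-limited function, here of bandwidth $O(\sqrt m)$. We expand it to degree $q=O(m)$ in the first vector, which costs $d^{O(m)}$. We expand it to infinite degree in the second. By the kernel method, as in \cite{SSS}, this costs only $e^{O(\rho\sqrt m)}$, with no dependence on $d$.

\paragraph{Learning the Split Online}
The split has to control the unknown relevant subspace, and it has to apply to unseen points. We obtain both by running two copies of online gradient descent on one stream. The first searches for a relaxed direction with a large moment, and each new example is moved so as to be small in that direction. The second fits the kernel predictor.

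\section{Preliminaries and Notation}

\paragraph{Notation}
We write $\Gauss$ or $\Gauss_k$ for the standard Gaussian. Tensors carry the entrywise inner product and the associated norm $\|\cdot\|_F$, and $\nabla^jF$ is the tensor of $j$-th derivatives of $F$. For a concept $f$ let $f_\sigma(\x)=\E_{\z\sim\Gauss}[f(\x+\sigma\z)]$, so that $|y-f_\sigma(\x)|=2e_f(\x,y)$. Runtime counts examples drawn and operations on real numbers, including exponentials and roots. All constants in $O(\cdot)$ in the upper bounds are universal. Since $\E[e^{\|\z\|_2^2/4}]=2^{k/2}$ for $\z\sim\Gauss_k$,
\begin{equation}\label{eq:chi}
\pr_{\z\sim\Gauss_k}[\|\z\|_2>t]\le 2^{k/2}e^{-t^2/4}.
\end{equation}

We use two standard tools. The first is Talagrand's majorizing measure theorem \cite{Tal}, in the form of \cite[Theorem 4.1]{LMPV} applied to the process $\vv\mapsto\vv\cdot\vs$.

\begin{fact}\label{fact:mm}
There is a universal constant $C\ge1$ such that for every sub-Gaussian $\vs$, every bounded set $S\subset\R^d$ containing $0$, and every $t\ge0$, with probability at least $1-e^{-t^2}$,
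\[
\sup_{\vv\in S}\vv\cdot\vs\le C\Big(\E_{\z\sim\Gauss}\Big[\sup_{\vv\in S}\vv\cdot\z\Big]+t\cdot\mathrm{diam}(S)\Big).
\]
\end{fact}

\begin{fact}[Online Gradient Descent \cite{Zin}]\label{fact:ogd}
Let $\mathcal C\ni0$ be a closed convex subset of a Hilbert space, and let $\ell_1,\dots,\ell_T$ be any convex functions. Let $\vw_1=0$, and let $\vw_{t+1}$ be the projection onto $\mathcal C$ of $\vw_t-\nu\mathbf g_t$, where $\mathbf g_t$ is a subgradient of $\ell_t$ at $\vw_t$ with $\|\mathbf g_t\|\le L$. Then for every $\vw\in\mathcal C$,
\[
\frac1T\sum_{t=1}^T\big(\ell_t(\vw_t)-\ell_t(\vw)\big)\le\frac{\|\vw\|^2}{2\nu T}+\frac{\nu L^2}{2}.
\]
If $\mathcal C$ lies in the unit ball and $\vw_{t+1}$ is any point of $\mathcal C$ within $\nu/4$ of the projection, the bound increases by at most $1/2$.
\end{fact}

This follows by summing $\|\vw_{t+1}-\vw\|^2\le\|\vw_t-\vw\|^2-2\nu(\ell_t(\vw_t)-\ell_t(\vw))+\nu^2L^2$. An inexact projection adds at most $\nu$ to the right-hand side.

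\section{Smoothed Learning with Relative Error}\label{sec:main}

We work with a family of marginals that is closed under reweighting.

\begin{definition}[Nearly Sub-Gaussian Marginals]\label{def:class}
Let $R\ge0$, $M\ge1$ and $\eta\ge0$. A distribution $\mu$ on $\R^d$ belongs to $\mathbb D(R,M,\eta)$ if there are possibly dependent random vectors $\vs,\vb$, with $\vs$ sub-Gaussian and $\|\vb\|_2\le R$, such that for every measurable set $A$,
\[
\mu(A)\le M\cdot\pr[\vs+\vb\in A]+\eta\,.
\]
\end{definition}

Sub-Gaussian marginals form the class $\mathbb D(0,1,0)$. We first build a learner for $\mathbb D(R,M,\eta)$ with an additive accuracy $\zeta\in(0,1/2]$, and then boost it. Let $C_0=3C$, with $C$ from Fact~\ref{fact:mm}, and set
\begin{equation}\label{eq:params}
\Omega=\frac{4\sqrt{k+\ln(1/\zeta)}}{\sigma},\quad
q=2\Big\lceil\frac{(60C_0\Omega)^2}{2}\Big\rceil,\quad
B=2C_0\sqrt q,\quad
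\rho=R+C_0\sqrt{\ln(M/\zeta)}\,.
\end{equation}
Only $\rho$ depends on $R$ and $M$. Since $\sigma\le1$, we have $q\ge k+\ln(1/\zeta)$.

\subsection{Splitting an Example}

Let $\K$ be the set of symmetric tensors $P\in(\R^d)^{\otimes q}$ whose flattening into a $d^{q/2}\times d^{q/2}$ matrix is positive semidefinite with trace at most $1$. This set is compact and convex. It lies in the unit ball of $\|\cdot\|_F$, and it contains $0$ and $\vv^{\otimes q}$ for every unit vector $\vv$. For $P\in\K$ define
\[
P(\va)=\langle P,\va^{\otimes q}\rangle,\qquad
\|\va\|_P=\Big(P(\va)+\frac1d\sum_{i=1}^d\va_i^q\Big)^{1/q}.
\]

\begin{lemma}\label{lem:norm}
For every $P\in\K$, the function $\|\cdot\|_P$ is a norm. It satisfies $\|\va\|_2/\sqrt d\le\|\va\|_P\le2\|\va\|_2$ and $\E_{\z\sim\Gauss}[\|\z\|_P]\le\sqrt q$.
\end{lemma}

\begin{proof}
The value $P(\va)$ is the quadratic form of the flattening at $\va^{\otimes q/2}$, so $0\le P(\va)\le\|\va\|_2^q$. Also $(\|\va\|_2^2/d)^{q/2}\le\frac1d\sum_i\va_i^q\le\|\va\|_2^q$. This gives the two inequalities.

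By symmetry of $P$, the second derivative of $P(\va)$ in direction $\vv$ is $q(q-1)$ times the same quadratic form at $\va^{\otimes(q/2-1)}\otimes\vv$, which is nonnegative. Hence $\|\cdot\|_P^q$ is convex and even, and $\|\cdot\|_P$ is the gauge of a symmetric convex body.

By Wick's formula, $\E[P(\z)]$ is a sum over the $(q-1)!!$ pairings of the indices. By symmetry each pairing contributes the trace of the flattening. So $\E[\|\z\|_P^q]\le2(q-1)!!\le q^{q/2}$, and Jensen's inequality finishes the proof.
\end{proof}

\paragraph{The Procedure $\Split_P(\x)$}
Find $\vu$ with $\|\vu\|_2\le\rho$ that minimizes $\|\x-\vu\|_P$ up to an additive error of $1$, and put $\va=(\x-\vu)/B$. Return $(\va,\vu)$ if $\|\va\|_P\le1$, and \emph{reject} otherwise.

The objective is convex and $2$-Lipschitz, so $O(\rho^2)$ steps of deterministic projected subgradient descent suffice. By Lemma~\ref{lem:norm}, a returned pair satisfies
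\begin{equation}\label{eq:split}
\x=B\va+\vu,\qquad P(\va)\le1,\qquad\|\va\|_2\le\sqrt d,\qquad\|\vu\|_2\le\rho\,.
\end{equation}

\begin{proposition}[Rejection Is Rare]\label{prop:split}
If $\x\sim\mu\in\mathbb D(R,M,\eta)$ and $P\in\K$ is fixed, then $\Split_P(\x)$ rejects with probability at most $\eta+\zeta$.
\end{proposition}

\begin{proof}
Let $\vs,\vb$ be as in Definition~\ref{def:class} and let $t=\sqrt{\ln(M/\zeta)}$. With $\|\cdot\|_P^*$ denoting the dual norm, put
\[
N(\vv)=\sqrt q\,\|\vv\|_P^*+t\|\vv\|_2,\qquad S=\{\vv:N(\vv)\le1\}.
\]
Then $\mathrm{diam}(S)\le2/t$, and $\E[\sup_{\vv\in S}\vv\cdot\z]\le\E[\|\z\|_P]/\sqrt q\le1$. By Fact~\ref{fact:mm}, with probability at least $1-\zeta/M$ we have $\vv\cdot\vs\le C_0N(\vv)$ for all $\vv$.

The function $C_0N$ is the support function of the compact convex set
\[
\{\vs_1+\vs_2:\ \|\vs_1\|_P\le C_0\sqrt q,\ \|\vs_2\|_2\le C_0t\},
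\]
so on this event $\vs=\vs_1+\vs_2$ for such a pair. For the input $\vs+\vb$, the point $\vu=\vs_2+\vb$ is feasible and has value at most $C_0\sqrt q$. The procedure finds a value at most $C_0\sqrt q+1\le B$, and so it accepts. Applying Definition~\ref{def:class} to the set of rejected inputs gives the bound $M\cdot\zeta/M+\eta$.
\end{proof}

\subsection{Approximation on Split Examples}

Define a feature map into the Hilbert direct sum of the spaces $(\R^d)^{\otimes(i+j)}$ by
\[
\Psi(\va,\vu)=\Big(\frac{(\Omega/\rho)^{j/2}}{\sqrt{j!}}\ \va^{\otimes i}\otimes\vu^{\otimes j}\Big)_{0\le i<q,\ j\ge0}.
\]
Its inner products have the closed form
\begin{equation}\label{eq:kernel}
\langle\Psi(\va,\vu),\Psi(\va',\vu')\rangle=e^{(\Omega/\rho)\,\vu\cdot\vu'}\sum_{i<q}(\va\cdot\va')^i\,.
\end{equation}

\begin{proposition}[Approximation of Smoothed Concepts]\label{prop:approx}
For every $f\in\F(k)$ there are $P^*\in\K$ and a vector $\vw^*$ with $\|\vw^*\|\le e^{\Omega B+\Omega\rho/2}$ such that for all $\va,\vu\in\R^d$,
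\[
\big|f_\sigma(B\va+\vu)-\langle\vw^*,\Psi(\va,\vu)\rangle\big|\le\zeta+\zeta P^*(\va)\,.
\]
\end{proposition}

The error bound does not involve $\vu$. The proof uses the following lemma, which is proved in Appendix~\ref{app:band}.

\begin{lemma}[Band-Limited Surrogate]\label{lem:band}
For every measurable $g:\R^k\to\{\pm1\}$ there is a smooth $G:\R^k\to\R$ such that $|G-g_\sigma|\le\zeta$ and $\|\nabla^jG\|_F\le\Omega^j$ everywhere, for every $j\ge0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Write $f(\x)=g(\U\x)$ and put $F(\x)=G(\U\x)$. The rows of $\U$ are orthonormal, so $|F-f_\sigma|\le\zeta$ and $\|\nabla^jF\|_F\le\Omega^j$. Define
\[
\vw^*_{i,j}=\frac{B^i(\rho/\Omega)^{j/2}}{i!\sqrt{j!}}\ \nabla^{i+j}F(0)\,.
\]
Then
\[
\|\vw^*\|^2\le\sum_{i<q}\frac{(\Omega B)^{2i}}{(i!)^2}\sum_{j\ge0}\frac{(\Omega\rho)^j}{j!}\le e^{2\Omega B+\Omega\rho}.
\]
By the derivative bounds, the Taylor series of $\nabla^iF$ at $0$ converges to $\nabla^iF$ everywhere. Summing over $j$ therefore gives
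\[
\langle\vw^*,\Psi(\va,\vu)\rangle=\sum_{i<q}\frac1{i!}\big\langle\nabla^iF(\vu),(B\va)^{\otimes i}\big\rangle .
\]
This is the Taylor polynomial of $F$ at $\vu$, evaluated at $\vu+B\va$. Since $F$ depends only on $\U\x$, Taylor's theorem yields
\begin{equation}\label{eq:taylor}
\big|F(B\va+\vu)-\langle\vw^*,\Psi(\va,\vu)\rangle\big|\le\frac{(\Omega B)^q}{q!}\,\|\U\va\|_2^q\,.
\end{equation}

Let $P^*=\E[(\U^T\z)^{\otimes q}]/\E[\|\z\|_2^q]$ with $\z\sim\Gauss_k$. It is an average of tensors $\vv^{\otimes q}$ with unit $\vv$, so $P^*\in\K$. We have $\E[\|\z\|_2^q]=k(k+2)\cdots(k+q-2)\le(2q)^{q/2}$ and $(q-1)!!\ge(q/2)!\ge(q/2e)^{q/2}$. Hence
\[
P^*(\va)=\frac{(q-1)!!}{\E[\|\z\|_2^q]}\,\|\U\va\|_2^q\ge4^{-q}\|\U\va\|_2^q\,.
\]
Using $q!\ge(q/e)^q$ and \eqref{eq:params}, the right-hand side of \eqref{eq:taylor} is at most
\[
\Big(\frac{8eC_0\Omega}{\sqrt q}\Big)^qP^*(\va)\le e^{-q}P^*(\va)\le\zeta P^*(\va)\,.\qedhere
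\]
\end{proof}

\subsection{Efficient Algorithms}

Let $\Psi_P(\x)=\Psi(\Split_P(\x))$, with $\Psi_P(\x)=0$ on rejection. Set
\[
L=d^{q/2}e^{\Omega B+\Omega\rho/2},\qquad\nu=\zeta/L^2,\qquad T=\lceil L^4/\zeta^2\rceil .
\]

\paragraph{Algorithm 1: Split and Fit}
Start with $P_1=0$ and $\vw_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $h_t(\x)$ be $\langle\vw_t,\Psi_{P_t}(\x)\rangle$ clipped to $[-1,1]$.
\item Draw $(\x_t,y_t)\sim D$. Let $(\va_t,\vu_t)=\Split_{P_t}(\x_t)$, with $\va_t=0$ on rejection, and let $\Psi_t=\Psi_{P_t}(\x_t)$.
\item Let $P_{t+1}$ be a point of $\K$ within $\nu/4$ of the projection of $P_t+\nu\,\va_t^{\otimes q}$ onto $\K$.
\item Let $\vw_{t+1}=\vw_t+\nu\,\sign(y_t-\langle\vw_t,\Psi_t\rangle)\,\Psi_t$.
\end{enumerate}
Output $\bar h=\frac1T\sum_th_t$.

\begin{proposition}[Additive Learner]\label{prop:base}
Let $D_\x\in\mathbb D(R,M,\eta)$ and $\delta\in(0,1/2]$. Without knowing $\eta$, one can compute $h:\R^d\to[-1,1]$ such that, with probability at least $1-\delta$,
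\[
\E_{(\x,y)\sim D}[1-yh(\x)]\le2\,\opt_\sigma+\eta+8\zeta\,.
\]
Computing $h$ and evaluating it each take time $d^{O(\Omega^2)}e^{O(\Omega\rho)}\,\poly(\log(1/\delta))$.
\end{proposition}

\begin{proof}
Fix $f\in\F(k)$ and take $P^*,\vw^*$ from Proposition~\ref{prop:approx}. By \eqref{eq:split} and \eqref{eq:kernel}, we have $\|\va_t^{\otimes q}\|_F\le d^{q/2}\le L$ and $\|\Psi_t\|^2\le d^qe^{\Omega\rho}\le L^2$. Also $\|P^*\|_F\le L$ and $\|\vw^*\|\le L$. For comparators of norm at most $L$, the bound in Fact~\ref{fact:ogd} is at most $\zeta$.

Step 3 is online gradient descent on $\K$ with the losses $P\mapsto-P(\va_t)$. Since $P_t(\va_t)\le1$ by \eqref{eq:split}, for every sequence of examples
\begin{equation}\label{eq:moments}
\frac1T\sum_tP^*(\va_t)\le\frac1T\sum_tP_t(\va_t)+\zeta+\frac12\le2\,.
\end{equation}

Step 4 is online gradient descent with the losses $\ell_t(\vw)=|y_t-\langle\vw,\Psi_t\rangle|$. Clipping only moves a prediction closer to $y_t$, so $1-y_th_t(\x_t)\le\ell_t(\vw_t)$. Let $r_t\in\{0,1\}$ indicate rejection in round $t$. If $r_t=1$ then $\ell_t(\vw^*)=1$. Otherwise Proposition~\ref{prop:approx} gives $\ell_t(\vw^*)\le2e_f(\x_t,y_t)+\zeta+\zeta P^*(\va_t)$. Together with \eqref{eq:moments}, this shows that
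\[
\frac1T\sum_t\big(1-y_th_t(\x_t)\big)\le\frac1T\sum_t\ell_t(\vw^*)+\zeta\le\frac1T\sum_t\big(2e_f(\x_t,y_t)+r_t\big)+4\zeta\,.
\]

Now take expectations over the examples. Both $h_t$ and $P_t$ are determined by the first $t-1$ examples. So the left-hand side has expectation $\E[Z]$, where $Z=\E_D[1-y\bar h(\x)]$. For the same reason, $\E[r_t]\le\eta+\zeta$ by Proposition~\ref{prop:split}. As $f$ was arbitrary,
\[
\E[Z]\le2\,\opt_\sigma+\eta+5\zeta\,.
\]
Since $Z\in[0,2]$, Markov's inequality gives $Z\le\E[Z]+\zeta$ with probability at least $\zeta/3$. Run Algorithm~1 independently $\lceil3\ln(2/\delta)/\zeta\rceil$ times, estimate each $Z$ to within $\zeta$ on fresh examples, and return the best output. This gives the stated guarantee.

For the runtime, store $\vw_t$ as a combination of fewer than $t$ feature vectors and use \eqref{eq:kernel}. Step 3 minimizes a strongly convex quadratic over a spectrahedron of size $d^{O(q)}$, which the ellipsoid method does in time $\poly(d^q,\log(1/\nu))$.\footnote{Within the symmetric tensors, $\K$ contains a ball of radius $(d+q)^{-O(q)}$ around $\E[\z^{\otimes q}]/(2\E[\|\z\|_2^q])$, because $\E[\langle A,\z^{\otimes q/2}\rangle^2]\ge\|A\|_F^2$ for symmetric $A$. So the method returns a feasible point.} The total is $\poly(T,d^q,\rho,\log(1/\delta))$. Finally, $q$, $\Omega B$ and $\ln(1/\zeta)$ are all $O(\Omega^2)$.
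\end{proof}

It remains to turn additive error into relative error. For a weight function $\omega:\R^d\times\{\pm1\}\to[0,1]$ with mass $W=\E_D[\omega]>0$, let $D_\omega$ be the distribution with density $\omega/W$ with respect to $D$. The next lemma is a variant of known smooth and agnostic boosters \cite{DW,Ser,KK,Fel}. We need both the factor $1+c$ and a logarithmic number of rounds, so we prove it in Appendix~\ref{app:boost}.

\begin{lemma}[Boosting]\label{lem:boost}
Let $c,\eps,\delta\in(0,1/2]$, $\kappa=c/20$ and $J=\lceil\kappa^{-2}\ln(1/\eps)\rceil$, and let $\beta\ge0$ be unknown. Suppose that for every $\omega$ of mass $W\ge\eps/4$, a base learner with examples from $D_\omega$ returns, with probability at least $1-\delta/(4J)$, a function $h:\R^d\to[-1,1]$ with
\begin{equation}\label{eq:weak}
\E_{D_\omega}[1-yh(\x)]\le\frac{2\beta}{W}+\kappa\,.
\end{equation}
Suppose also that running the base learner and evaluating $h$ each take time at most $\mathsf t\ge d$. Then in time $\poly(J,\mathsf t,\log(1/\delta))/\eps$ one can find a classifier that, with probability at least $1-\delta$, has error at most $(1+c)\beta+\eps$ under $D$.
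\end{lemma}

We state the main theorem for a slightly stronger benchmark, which does not charge for examples that the perturbation rarely spoils:
\[
\opt_{\sigma,\theta}=\inf_{f\in\F(k)}\ \E_D\big[(e_f(\x,y)-\theta)_+\big]\ \le\ \opt_\sigma\,.
\]

\begin{theorem}\label{thm:main}
Let $\sigma\in(0,1]$, let $c,\eps,\delta\in(0,1/2]$, and put $m=(k+\ln(1/c))/\sigma^2$. Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with $D_\x\in\mathbb D(R,M,\eta)$. There is an algorithm, which does not need to know $\eta$, that with probability at least $1-\delta$ outputs $h:\R^d\to\{\pm1\}$ with
\[
\err(h)\le(1+c)\Big(\opt_{\sigma,c/200}+\frac\eta2\Big)+\eps\,.
\]
Its sample size and runtime are at most
\[
d^{O(m)}\cdot\exp\Big(O\big(\sqrt m\,(R+\sqrt{\ln(M/\eps)})\big)\Big)\cdot\frac{\poly(\log(1/\delta))}{\eps}\,.
\]
\end{theorem}

\begin{proof}
Let $\zeta=c/200=\kappa/10$, and consider a weight function $\omega$ of mass $W\ge\eps/4$. Since $\omega\le1$, the marginal of $D_\omega$ belongs to $\mathbb D(R,4M/\eps,\eta/W)$. Since $e_f\le(e_f-\zeta)_++\zeta$, the smoothed optimum of $D_\omega$ is at most $\opt_{\sigma,\zeta}/W+\zeta$. So Proposition~\ref{prop:base}, used with $4M/\eps$ in place of $M$ and failure probability $\delta/(4J)$, returns $h$ with
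\[
\E_{D_\omega}[1-yh(\x)]\le\frac{2\,\opt_{\sigma,\zeta}+\eta}{W}+10\zeta\,.
\]
This is \eqref{eq:weak} with $\beta=\opt_{\sigma,\zeta}+\eta/2$, and Lemma~\ref{lem:boost} gives the error bound.

For the runtime, note that $\Omega^2=O(m)$ and $\rho\le R+O(\sqrt{\ln(M/\eps)}+\sqrt m)$. Moreover, $J=O(c^{-2}\ln(1/\eps))\le e^{O(m+\sqrt{\ln(1/\eps)})}$.
\end{proof}

Theorem~\ref{thm:intro} is the case $(R,M,\eta)=(0,1,0)$. Its second runtime bound follows from the inequality $A\sqrt{m\ln(1/\eps)}\le25A^2m+0.01\ln(1/\eps)$.

\section{Applications to Other Models}

\paragraph{Learning with Margin}
The reduction in \cite{CKKMS} takes $\sigma$ so small that a point with margin changes its label with probability $\eps$. With the benchmark $\opt_{\sigma,\theta}$, a probability of order $c$ is enough.

\begin{corollary}\label{cor:margin}
Let $D_\x$ be sub-Gaussian, $\gamma\in(0,1]$ and $c,\eps,\delta\in(0,1/2]$, and put $m'=(k+\ln(1/c))^2/\gamma^2$. With probability at least $1-\delta$, one can achieve error $(1+c)\,\textnormal{margin-opt}_\gamma+\eps$ in time
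\[
d^{O(m')}\cdot e^{O(\sqrt{m'\ln(1/\eps)})}\cdot\poly(\log(1/\delta))/\eps\,.
\]
\end{corollary}

\begin{proof}
Take $\sigma=\gamma/(2\sqrt{k+\ln(200/c)})$, and let $f(\x)=g(\U\x)$. If $f$ equals $y$ on the ball of radius $\gamma$ around $\x$, then \eqref{eq:chi} gives $e_f(\x,y)\le\pr[\sigma\|\U\z\|_2>\gamma]\le c/200$. Hence $\opt_{\sigma,c/200}\le\text{margin-opt}_\gamma$. Apply Theorem~\ref{thm:main}, where now $m=O(m')$.
\end{proof}

For constant $k$ and $\gamma$ and noiseless data with margin $\gamma$, this is a PAC learner with runtime $\poly(d)\cdot\eps^{-1-o(1)}$.

\paragraph{Learning under Selection Bias and Outliers}
A sub-Gaussian distribution conditioned on an event of probability at least $p$ belongs to $\mathbb D(0,1/p,0)$. Its sub-Gaussian parameter can be of order $\sqrt{\ln(1/p)}$, so a bound in terms of that parameter has $\ln(1/p)$ in the exponent of $d$. Theorem~\ref{thm:main} pays only a factor $e^{O(\sqrt{m\ln(1/p)})}$. For fixed $m$ this is polynomial in $d$ even when $p=e^{-\ln^2d}$. Replacing a fraction $\eta$ of such a marginal by an arbitrary distribution gives a member of $\mathbb D(0,1/p,\eta)$.

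\section{Conclusion and Open Problems}

Under sub-Gaussian marginals, the exponent of $d$ in smoothed agnostic learning is controlled by the relative error, and the additive error costs an almost linear factor. Under heavier tails this fails for SQ algorithms. Two questions remain.

First, is the exponent in Theorem~\ref{thm:intro-sq} attained by an algorithm? Our proof would need an analogue of Proposition~\ref{prop:split} for heavier tails. Second, our hypothesis is a threshold of an average of kernel predictors. Can a concept from $\F(k)$ with comparable smoothed error be found in time polynomial in $1/\eps$?

\appendix

\section{Details of Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:band}}\label{app:band}

We truncate the Fourier transform of the \emph{square root} of the noise density. The truncated kernel is then still a probability density, which avoids a loss that depends on $k$.

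Let $\psi$ be the square root of the density of $\Gauss(0,\sigma^2\mathbf I_k)$, so that $g_\sigma=g*\psi^2$. Its unitary Fourier transform $\hat\psi(\xi)$ is proportional to $e^{-\sigma^2\|\xi\|_2^2}$, and hence $\hat\psi^2$ is the density of $\Gauss(0,\mathbf I_k/(4\sigma^2))$. By \eqref{eq:chi}, the mass $p$ of $\hat\psi^2$ outside the ball of radius $\Omega/2$ satisfies
\[
p\le2^{k/2}e^{-\sigma^2\Omega^2/4}=2^{k/2}e^{-4k}\zeta^4\le\zeta^2/8\,.
\]
Let $\psi_0$ be the function whose Fourier transform equals $\hat\psi/\sqrt{1-p}$ on this ball and zero elsewhere. It is smooth and real-valued, and it has unit $L_2$ norm. Moreover, $\|\psi-\psi_0\|_{L_2}^2=2-2\sqrt{1-p}\le2p\le\zeta^2/4$. Put $G=g*\psi_0^2$. By Cauchy--Schwarz,
\[
|G-g_\sigma|\le\|\psi^2-\psi_0^2\|_{L_1}\le\|\psi-\psi_0\|_{L_2}\,\|\psi+\psi_0\|_{L_2}\le\zeta\,.
\]

By Plancherel's theorem, $\int\|\nabla^i\psi_0\|_F^2=\int\|\xi\|_2^{2i}\hat\psi_0(\xi)^2\,d\xi\le(\Omega/2)^{2i}$. By the product rule, $\nabla^j(\psi_0^2)$ is a sum of $2^j$ tensors. Each of them equals $\nabla^i\psi_0\otimes\nabla^{j-i}\psi_0$ for some $i$, up to a permutation of the indices. Cauchy--Schwarz now gives
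\[
\int\|\nabla^j(\psi_0^2)\|_F\le2^j(\Omega/2)^j=\Omega^j.
\]
All derivatives of $\psi_0^2$ are thus integrable, and $|g|=1$. So $G$ is smooth, and $\nabla^jG=g*\nabla^j(\psi_0^2)$ has norm at most $\Omega^j$ everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

We use the potential of \cite{DW,KK} with a drift term as in \cite{Ser}. Let $\phi(s)=e^{-s}$ for $s\ge0$ and $\phi(s)=1-s$ for $s<0$, and let $\omega(s)=-\phi'(s)=\min(1,e^{-s})$. We have $\phi''\le\omega$ away from $0$, and $\omega$ changes by a factor of at most $2$ on an interval of length $1/2$. Hence
\begin{equation}\label{eq:pot}
\phi(s+\Delta)\le\phi(s)+\omega(s)(\Delta^2-\Delta)\qquad\text{for }|\Delta|\le1/2\,.
\end{equation}

\paragraph{The Rounds}
We construct $h_1,\dots,h_J:\R^d\to[-1,1]$. For $0\le j\le J$ write
\[
s_j(\x,y)=\ln(1/\eps)+\kappa\sum_{i\le j}\big(yh_i(\x)-1+5\kappa\big).
\]
In round $j$ let $\omega_j=\omega(s_{j-1})$ and $W_j=\E_D[\omega_j]$. Average $\omega_j$ over $O(\log(J/\delta)/\eps)$ fresh examples. If the average is below $\eps/2$, set $h_j=0$. Otherwise obtain $h_j$ from the base learner, generating its examples by keeping each $(\x,y)\sim D$ with probability $\omega_j(\x,y)$.

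By Chernoff bounds and a union bound, with probability at least $1-3\delta/4$ the following holds in every round. In the first case, $W_j\le\eps$. In the second case, $W_j\ge\eps/4$, a budget of $O((\mathsf t+\log(J/\delta))/\eps)$ draws supplies the base learner, and \eqref{eq:weak} holds. We assume this from now on, and we abort if the budget is exceeded.

\paragraph{The Potential}
Apply \eqref{eq:pot} with $\Delta=\kappa(yh_j-1+5\kappa)$, which satisfies $|\Delta|\le2\kappa$. This gives
\[
\E_D[\phi(s_j)]-\E_D[\phi(s_{j-1})]\le\kappa\,\E_D\big[\omega_j\,(1-yh_j-\kappa)\big]\,.
\]
The right-hand side is at most $\kappa\eps$ in the first case, and at most $2\kappa\beta$ in the second by \eqref{eq:weak}. Since $\phi(s_0)=\eps$, we obtain $\E_D[\phi(s_J)]\le\eps+\kappa J(2\beta+\eps)$.

Let $H=\frac1J\sum_jh_j$ and $\tau=1-6\kappa$. As $\ln(1/\eps)\le\kappa^2J$, we have $\phi(s_J)\ge(-s_J)_+\ge\kappa J(\tau-yH)_+$. Also $\kappa J\ge10$. Therefore
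\[
\E_D\big[(\tau-yH(\x))_+\big]\le2\beta+1.1\,\eps\,.
\]

\paragraph{Rounding}
We use a discrete version of the random threshold of \cite{KKMS}. Let $n=\lceil1/\kappa\rceil$ and $t_i=\tau-2\tau i/n$ for $1\le i\le n-1$. The classifier $\sign(H-t_i)$ can err on $(\x,y)$ only if $yt_i\ge yH(\x)$. The thresholds are symmetric about $0$, so at most $\frac{n}{2\tau}(\tau-yH(\x))_+$ indices $i$ have this property. By averaging, one of these classifiers has error
\[
e^*\le\frac{n}{n-1}\cdot\frac{2\beta+1.1\,\eps}{2\tau}\le\frac{\beta+0.55\,\eps}{1-7\kappa}\,.
\]
Draw $O(\log(n/\delta)/(\kappa^2\eps))$ fresh examples. With probability at least $1-\delta/4$, each of the classifiers, if its true error is $e$, has empirical error within $\kappa(e+\eps)$ of $e$. The one with the least empirical error then has true error at most
\[
\frac{1+\kappa}{1-\kappa}\,e^*+\frac{2\kappa\eps}{1-\kappa}\le\frac{\beta+0.55\,\eps}{1-9\kappa}+0.06\,\eps\le(1+c)\beta+\eps\,.
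\]
Here we used $\kappa=c/20\le1/40$ and $1/(1-9\kappa)\le1+c\le3/2$. Each example drawn requires at most $J$ evaluations of base hypotheses, which gives the runtime. \qed

\section{SQ Lower Bound for Heavier Tails}

An SQ algorithm \cite{Kea} with tolerance $\tau$ accesses $D$ only by submitting functions $\varphi(\x,y)\in[-1,1]$ and receiving numbers within $\tau$ of $\E_D[\varphi]$. As in the lower bound of \cite{CKKMS}, the hard instances are parities. We place them on a rare event, where heavier tails allow us to stretch every coordinate at once.

Let $V:[0,\infty)\to[0,\infty)$ be an increasing bijection such that $V(t)/t^2$ is nonincreasing and tends to $0$. Put $\Lambda(\ell)=V^{-1}(\ell)^2/\ell$, so that $\Lambda(\ell)\to\infty$ as $\ell\to\infty$. For $V(t)=t^{1+\alpha}$ we have $\Lambda(\ell)=\ell^{(1-\alpha)/(1+\alpha)}$.

\begin{theorem}\label{thm:sq}
Let $K\ge1$ and $\sigma\in(0,1]$. Let $\eps\le1/(128K)$ be small enough that $\Lambda:=\Lambda(\ln\frac1{8\eps})\ge64\ln(32K)$, and let
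\[
j=\Big\lfloor\frac{\Lambda}{16\sigma^2\ln(32K)}\Big\rfloor\le d\,.
\]
Suppose that an SQ algorithm makes $Q$ queries of tolerance $\tau$. Suppose that, with probability at least $2/3$, it achieves error $K\opt_\sigma+\eps$ for $\F(2)$ on $\R^{d+1}$ whenever $\pr[|\vv\cdot\x|>t]\le2e^{-V(t)}$ for all unit $\vv$ and all $t\ge0$. Then
\[
\frac{Q}{\tau^2}\ge\frac23\binom dj-4\,.
\]
\end{theorem}

\begin{proof}
Put $p=8\eps$, $r=V^{-1}(\ln(1/p))$ and $s=\sqrt{\Lambda/8}$, so that $\Lambda=r^2/V(r)$. For $S\subseteq[d]$ with $|S|=j$, define $D_S$ as follows. With probability $1-p$, let $(\x,y)=(0,+1)$. With probability $p$, draw $\xi$ uniformly from $\{\pm1\}^d$, and let $\x=(r/2,\,s\xi)$ and $y=\prod_{i\in S}\xi_i$. We index the first coordinate of $\x$ by $0$.

\emph{The tail bound holds.} For $t\le r$ we have $\pr[|\vv\cdot\x|>t]\le p\le e^{-V(t)}$. For $t>r$, the event $|\vv\cdot\x|>t$ implies $s|\sum_{i\ge1}\vv_i\xi_i|>t/2$. By Hoeffding's inequality its probability is at most
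\[
2e^{-t^2/(8s^2)}=2e^{-t^2V(r)/r^2}\le2e^{-V(t)}.
\]

\emph{The smoothed optimum is small.} Let $u(\x)=j^{-1/2}\sum_{i\in S}\x_i$. On the rare event, $u(\x)=s(j-2n)/\sqrt j$ and $y=(-1)^n$, where $n$ counts the negative entries of $\xi$ in $S$. Define $f\in\F(2)$ by $f(\x)=+1$ if $\x_0<r/4$. Otherwise let $f(\x)=(-1)^n$ for the integer $n$ that brings $s(j-2n)/\sqrt j$ closest to $u(\x)$.

The perturbation moves $\x_0$ across $r/4$ with probability at most $e^{-r^2/(32\sigma^2)}\le p^{\Lambda/32}\le p^2$. It moves $u(\x)$ by at least $s/\sqrt j$ with probability at most $2e^{-s^2/(2j\sigma^2)}\le1/(16K)$. Hence
\[
\opt_\sigma\le p^2+\frac{p}{16K}\le\frac p{8K}\,.
\]
A successful hypothesis $h$ therefore has error at most $p/4$. This forces the function $\xi\mapsto h(r/2,s\xi)$ to have Fourier coefficient at least $1/2$ at $S$.

\emph{Queries reveal little.} Define $D_0$ like $D_S$, but with a uniformly random label on the rare event. For a query $\varphi$, the difference $\E_{D_S}[\varphi]-\E_{D_0}[\varphi]$ is $p$ times the Fourier coefficient at $S$ of
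\[
\xi\mapsto\tfrac12\big(\varphi((r/2,s\xi),+1)-\varphi((r/2,s\xi),-1)\big)\in[-1,1]\,.
\]
By Parseval's identity, its absolute value exceeds $\tau$ for at most $1/\tau^2$ sets $S$.

Fix the coins of the algorithm and answer every query according to $D_0$. These answers are valid for all but $Q/\tau^2$ sets $S$. By Parseval's identity again, the resulting hypothesis is successful for at most $4$ sets. So for a uniformly random $S$, against an oracle that answers according to $D_0$ whenever this is valid, the success probability is at most $(Q/\tau^2+4)/\binom dj$.
\end{proof}

\end{document}
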